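\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Guaranteed Transient Behavior for Linear Systems with Time-Varying Parameters: When Is the Strict-Feedback Form Necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive control can hold the output of a strict-feedback system in a funnel that is independent of the initial state, however fast the parameters vary. We ask whether this structure can be avoided. Our plants are linear in the state and input, and affine in parameters that vary measurably in a compact convex set. We prove that a recursion of at most $n$ subspaces decides whether such a funnel, integrable at the initial time, can be combined with every prescribed exponential rate. If the test is passed, an adaptive state feedback achieves any funnel and any rate. If it is failed, no causal controller achieves high rates, even one that measures the parameters. If in addition the frozen plants have no zeros, no such funnel can be kept with bounded states at all. For one input and one output, the test holds exactly for triangular plants, and it holds on all parameter balls of a given radius exactly for strict-feedback plants. With several inputs, non-triangular plants can pass. A version of the test also decides local exponential stabilization of nonlinear plants at every rate.
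\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} plants studied in this note have the form
\begin{equation}\label{plant}
\dot x=A(\theta(t))x+B(\theta(t))u,\qquad y=Cx,
\end{equation}
with measured state $x\in\R^n$, input $u\in\R^m$, output $y\in\R^p$ and unknown parameter $\theta(t)\in\R^q$. An unknown control gain counts as a component of $\theta$.

\begin{assumption}[Affine parameters]
The maps $A(\cdot)$ and $B(\cdot)$ are known and affine. The matrix $C\neq0$ is known.
\end{assumption}

\begin{assumption}[Unknown parameter set]
The signal $\theta(\cdot)$ is measurable and stays in one unknown member of a known finite or countable list $\Theta_1,\Theta_2,\dots$ of nonempty compact convex sets.
\end{assumption}

A list with one member describes known bounds. The list of balls $\{|\theta|\le j\}$ describes a parameter with no known bound.

Our starting point is the work of Ye and Song \cite{YeSong} on the strict-feedback system
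\begin{equation}\label{sf}
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i^{\top}(x_1,\dots,x_i)\theta(t),\quad i<n,\\
\dot x_n&=b(t)u+\phi_n^{\top}(x)\theta(t),\qquad y=x_1,
\end{aligned}
\end{equation}
where $\theta(t)$ stays in a set of known radius and unknown center. Building on the congelation of variables of Chen and Astolfi \cite{ChenAstolfi}, they drive $x$ to zero and keep $y$ in a funnel. As in \cite{IRS}, the funnel is infinitely wide at $t=0$, so one boundary serves all initial states. Related designs dispense with the radius and reach zero in a prescribed time \cite{YeSong2}, suppress disturbances of unknown size \cite{DADS}, or use no model of the nonlinearities \cite{BR}. The designs in \cite{YeSong,ChenAstolfi,YeSong2,DADS,BR} all assume a triangular plant. Geometric conditions tell us when a plant can be put in such a form \cite{KKM}. They do not tell us whether the form is needed only by the design method or by the control objective itself.

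For constant parameters the form is not needed. Neither is it needed when the variation is small and the funnel may depend on the initial state (Section~\ref{sec:ex}). We show that the two features combined in \cite{YeSong}, fast variation and a single funnel for all initial states, do force it for single-input single-output (SISO) plants \eqref{plant} without zeros.

Earlier structural results for uncertain linear systems typically fix the type of controller or of Lyapunov function. They concern linear feedback \cite{WW}, quadratic stabilizability \cite{Barmish,Wei}, or a quadratic notion of finite-time controllability \cite{PCR}. The closest work known to us is that of Picchiotti, Alves Lima and Girard \cite{PAG}. They characterize fixed-time stabilizable \emph{discrete-time} switched systems geometrically and study arbitrarily fast convergence. Continuous time poses a different difficulty. Between two parameter switches, however close, a controller can apply arbitrarily large inputs and make the state peak. We know of no earlier exact criterion in continuous time that covers all causal controllers, with or without an output funnel.

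We obtain such a criterion in three steps: $i)$ a subspace recursion identifies the directions in which the state can be moved quickly for every parameter value; $ii)$ if these fill $\R^n$, a coordinate-free form of backstepping and a switching law give the controller (Theorem~\ref{th:suff}); $iii)$ otherwise, a parameter signal that switches whenever the state peaks defeats every controller (Theorem~\ref{th:nec}). The SISO classification is Theorem~\ref{th:siso} and Corollary~\ref{cor}. For nonlinear plants we prove only a local result, Theorem~\ref{th:nl}.

\section{Preliminaries}
Throughout, $\Theta\subset\R^q$ is nonempty, compact and convex, and $e_1,\dots,e_n$ is the standard basis of $\R^n$.

\subsection{Funnels \& a Subspace Test}
\begin{definition}
A \emph{global funnel} is a continuous function $\gamma:(0,\infty)\to(0,\infty)$ such that
\begin{itemize}
\item $\gamma(t)\to\infty$ as $t\downarrow0$;
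\item $\inf\gamma>0$, and $\gamma$ is bounded on $[1,\infty)$.
\end{itemize}
It is \emph{integrable} if $\int_0^1\gamma\,dt<\infty$.
\end{definition}

\begin{remark}
The boundary in \cite{YeSong} is $\gamma=\psi^{-1}(\beta)$, with $\psi(x)=x/\sqrt{1+x^2}$ or $\psi=\tanh$ as examples. For $\beta(t)=(1-\beta_\infty)e^{-t}+\beta_\infty$ and $0<\beta_\infty<1$, these give $\gamma=O(t^{-1/2})$ and $\gamma=O(\ln(1/t))$ near zero. Both are integrable global funnels.
\end{remark}

\begin{definition}
For a matrix $E$ with $n$ columns, put $\cS_0=\{0\}$ and
\begin{equation}\label{rec}
\cS_{k+1}=\bigcap_{\theta\in\Theta}\Big(\cS_k+A(\theta)(\cS_k\cap\ker E)+\im B(\theta)\Big).
\end{equation}
The sequence increases strictly until it becomes constant. We denote its limit $\cS_n$ by $\cS(\Theta,E)$. The set $\Theta$ \emph{passes the test} if $\cS(\Theta,C)=\R^n$.
\end{definition}

When $\Theta$ is a point, \eqref{rec} is a classical recursion of high-gain geometric control \cite{Willems}. Subspaces common to all parameter values appear in \cite{BM} and, in discrete time, in \cite{PAG}.

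\begin{definition}
The plant is \emph{zero-free} on $\Theta$ if, for all $\theta\in\Theta$ and $s\in\mathbb{C}$, the equations $(sI-A(\theta))x=B(\theta)u$, $Cx=0$ have no complex solution with $x\ne0$.
\end{definition}

System \eqref{sf} with linear regressors and $b\neq0$ is zero-free.

\begin{lemma}\label{lem:flat}
Let the plant be zero-free on $\Theta$, and fix $\theta\in\Theta$ and $h>0$. Let $\chi\geq0$ be smooth, with compact support in $(0,h)$ and integral one. There is $K$ such that every solution whose parameter equals $\theta$ on $(t,t+h)$ satisfies
\begin{equation}
\Big|\int_0^h\chi(s)x(t+s)\,ds\Big|\le K\int_t^{t+h}|y(s)|\,ds .
\end{equation}
\end{lemma}
\textit{Proof:} Let $\Pi$ be the orthogonal projector onto $(\im B(\theta))^\perp$. The matrix obtained by stacking $\Pi(sI-A(\theta))$ on $C$ has full column rank at every $s\in\mathbb{C}$. By the Smith form it has a polynomial left inverse $[M_1(s),M_2(s)]$. Since $\Pi(\dot x-A(\theta)x)=0$, we get $x=M_2(d/dt)y$ as distributions on $(t,t+h)$. Test this identity against the translate of $\chi$. $\hfill\blacksquare$

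\subsection{Control Objective}
Given a global funnel $\gamma$ and a rate $\lambda\ge0$, the objective $\cO(\gamma,\lambda)$ is that
\begin{equation}\label{obj}
|y(t)|<e^{-\lambda t}\gamma(t)\ \ (t>0),\qquad \sup_{t\ge0}e^{\lambda t}|x(t)|<\infty
\end{equation}
for every $x(0)$ and every admissible $\theta(\cdot)$. The supremum may depend on both. The goal of \cite{YeSong} is the funnel together with $x(t)\to0$. It implies $\cO(\gamma,0)$ and follows from $\cO(\gamma,\lambda)$ for any $\lambda>0$.

Our negative results allow a large class of controllers. A \emph{causal controller} on $\Theta$ assigns a locally integrable input on $[0,\infty)$ to each $x(0)$ and each measurable $\theta:[0,\infty)\to\Theta$. The only restriction is that, for fixed $x(0)$, signals which agree on $[0,t)$ receive inputs which agree almost everywhere on $[0,t)$. This covers every deterministic feedback with unique global solutions. The feedback may be dynamic or discontinuous, may know $\Theta$, and may measure $\theta(t)$.

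\section{Motivating Example}\label{sec:ex}
Add two non-triangular terms to a chain of integrators:
\begin{equation}\label{ex1}
\begin{aligned}
\dot x_1&=x_2+\theta(t)x_3,&\dot x_3&=x_4,\\
\dot x_2&=x_3-\theta(t)x_4,&\dot x_4&=u,\qquad y=x_1.
\end{aligned}
\end{equation}
For every constant $\theta$ we have $\ddot y=x_3$ and $y^{(4)}=u$. All frozen plants are therefore zero-free and have the same transfer function $1/s^4$. Moreover, a linear stabilizer for $\theta=\ell$ remains exponentially stabilizing when $|\theta(t)-\ell|\le\delta$ and $\delta$ is small. It keeps $y$ in a funnel proportional to $|x(0)|$.

However, for Lipschitz $\theta$ we have
\begin{equation}
\ddot y=(1+\dot\theta)x_3 .
\end{equation}
Take $\theta(t)=\max\{\ell+\delta-t,\ell-\delta\}$ and $x(0)=Re_1$. Then $y\equiv R$ on $[0,2\delta]$, whatever the input. With $R>\gamma(2\delta)$, we see that no global funnel can be kept for any $\delta>0$.

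The test detects this failure. Indeed, $\cS_1=\spn\{e_4\}$ and $\cS_2=\bigcap_\theta\spn\{e_4,e_3-\theta e_2\}=\cS_1$. The ramp is particular to \eqref{ex1}, and Section~\ref{sec:nec} replaces it by a general construction.

\section{Design for General Time-Varying Systems}
We first work with one set $\Theta$ and a matrix $E$. For a function $V(t,x)$ write
\begin{equation*}
DV(t,x,\theta,u)=\frac{\partial V}{\partial t}+\frac{\partial V}{\partial x}\big(A(\theta)x+B(\theta)u\big).
\end{equation*}
Homogeneity always refers to positive scalings of the state.

\begin{definition}
Let $\tau>0$ and $0<\epsilon\le1$. A \emph{$(\tau,\epsilon)$-certificate} is a $C^1$ function $V$ on $[0,\tau]\times\R^n$, homogeneous of degree two, such that for all $t$ and all $x\neq0$:
\begin{itemize}
\item[(V1)] $V(t,x)>0$ and $V(t,x)\ge|Ex|^2$;
\item[(V2)] $V(0,x)<|Ex|^2+\epsilon|x|^2$ and $V(\tau,x)\ge|x|^2/\epsilon$;
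\item[(V3)] for each $\theta\in\Theta$ there is $u$ with $DV(t,x,\theta,u)<0$.
\end{itemize}
\end{definition}

A trajectory along which $V$ decreases has almost no overshoot in $|Ex|$, and its whole state is small at time $\tau$.

\textit{Step 1 (A feedback independent of $\theta$):} The input in (V3) may depend on $\theta$. Convexity removes this dependence, an idea taken from Blanchini \cite{Blanchini}. The patching argument is Artstein's \cite{Artstein}.

\begin{lemma}\label{lem:sel}
If a $(\tau,\epsilon)$-certificate exists, then there are such a certificate $V$ and a feedback $\kappa(t,x)$ with
\begin{equation}\label{dec}
DV(t,x,\theta,\kappa(t,x))<0\quad(t\in[0,\tau],\ x\ne0,\ \theta\in\Theta).
\end{equation}
The feedback is $C^1$ for $x\neq0$, is homogeneous of degree one, and satisfies $\kappa(\tau,\cdot)=0$. In particular, it is globally Lipschitz in $x$, uniformly in $t$.
\end{lemma}
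\textit{Proof:} Multiply the given certificate by a smooth nonincreasing $\sigma(t)$ with $\sigma(\tau)=1$. Since $D(\sigma V)=\dot\sigma V+\sigma DV$, properties (V1) and (V3) persist. By compactness of the unit sphere, (V2) persists if $\sigma(0)$ is close to one. We also take $\dot\sigma(\tau)$ so negative that the new certificate satisfies $DV(\tau,x,\theta,0)<0$ for all $x\ne0$ and $\theta\in\Theta$.

Fix $t$ and a unit vector $x$. Write $DV=a(\theta)+d(\theta)^\top u$, with $a$ and $d$ affine. By (V3), the compact convex set $\{(a(\theta),d(\theta)):\theta\in\Theta\}$ misses the closed cone $[0,\infty)\times\{0\}$. Strict separation gives $s_0\ge0$ and $u_0$ with $s_0a+d^\top u_0<0$ on $\Theta$. By compactness we may increase $s_0$ slightly, so assume $s_0>0$. Then $u=u_0/s_0$ gives $DV<0$ for all $\theta\in\Theta$.

The same input works in a neighborhood of $(t,x)$, and the inputs that work at a given point form a convex set. Cover the points with $t=\tau$ by one open set on which $u=0$ works, and the other points by open sets contained in $\{t<\tau\}$. A smooth partition of unity now defines $\kappa$ for $|x|=1$. Extend it homogeneously. $\hfill\blacksquare$

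\textit{Step 2 (Backstepping along the subspaces):} We construct certificates by induction on the dimension. The function $Q$ below is a desingularizing term of the kind used by Coron and Praly \cite{CP}.

\begin{lemma}\label{lem:cert}
If $\cS(\Theta,E)=\R^n$, then a $(\tau,\epsilon)$-certificate exists for all $\tau>0$ and $0<\epsilon\le1$.
\end{lemma}
\textit{Proof:} For $n=0$ take $V=0$. Let $n>0$. The subspace $\mathcal W=\cS_1=\bigcap_\theta\im B(\theta)$ is nonzero, since otherwise \eqref{rec} would stay at $\{0\}$. Write $\mathcal W=\mathcal R\oplus\mathcal N$ with $\mathcal R=\mathcal W\cap\ker E$. Choose a complement $\mathcal Z$ of $\mathcal W$ with $E\mathcal Z\perp E\mathcal W$. To obtain one, take a basis of any complement. From each basis vector $z$, subtract the element of $\mathcal N$ whose image under $E$ is the orthogonal projection of $Ez$ onto $E\mathcal W$. Then
\begin{equation}\label{split}
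\begin{gathered}
x=z+v+w\in\mathcal Z\oplus\mathcal R\oplus\mathcal N,\\
|Ex|^2=|Ez|^2+|Ew|^2.
\end{gathered}
\end{equation}
Since $\epsilon$ is arbitrary, the claim does not depend on the norm used for $x$. In this proof we use $|x|^2=|z|^2+|v|^2+|Ew|^2$.

Let $\pi$ be the projection onto $\mathcal Z$ along $\mathcal W$. Consider the reduced plant
\begin{equation}\label{red}
\dot z=\pi A(\theta)z+\pi A(\theta)v+\pi B(\theta)u
\end{equation}
with input $(v,u)\in\mathcal R\times\R^m$. Let $\cS'_k$ be its sequence \eqref{rec} for the restriction of $E$ to $\mathcal Z$. We claim that $\cS_{k+1}=\mathcal W\oplus\cS'_k$. This holds for $k=0$. If it holds for $k$, then \eqref{split} gives $\cS_{k+1}\cap\ker E=\mathcal R\oplus(\cS'_k\cap\ker E)$. The subspaces whose intersection is $\cS_{k+2}$ are therefore
\begin{equation*}
\mathcal W\oplus\big(\cS'_k+\pi A(\cS'_k\cap\ker E)+\pi A\mathcal R+\pi\im B\big),
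\end{equation*}
with $A,B$ evaluated at $\theta$. This proves the claim, so $\cS'_k$ reaches $\mathcal Z$.

By induction and Lemma~\ref{lem:sel}, plant \eqref{red} has a $(\tau,\epsilon/2)$-certificate $U(t,z)$ and a feedback $v=\alpha(t,z)$, $u=\kappa_0(t,z)$ as in that lemma. Define
\begin{equation}
\begin{aligned}
Q&=|v|^4-4|\alpha|^2\alpha^\top v+3|\alpha|^4,\\
V&=\sqrt{U^2+\mu(t)Q}+\nu(t)|Ew|^2 .
\end{aligned}
\end{equation}
Here $\mu>0$ and $\nu\ge1$ are smooth, with $\nu(0)=1$, $\nu(\tau)=1/\epsilon$ and $\mu(\tau)=4/\epsilon^2$. We take $\mu(0)$ so small that $\sqrt{\mu(0)Q}\le\epsilon|x|^2/4$ at $t=0$.

By strict convexity of $|v|^4$, we have $Q\geq0$, with equality only at $v=\alpha$. The gradient $\nabla_vQ=4(|v|^2v-|\alpha|^2\alpha)$ also vanishes only at $v=\alpha$, and there the gradient with respect to $\alpha$ vanishes too. The functions $|\alpha|^2\alpha$ and $|\alpha|^4$ are $C^1$ even at $z=0$, being homogeneous of degree greater than one. The radicand is positive for $(z,v)\ne0$. Its square root is homogeneous of degree two, so it is $C^1$ everywhere. Hence $V$ is $C^1$ and positive definite.

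Property (V1) follows from $V\ge U+|Ew|^2$ and \eqref{split}. For (V2), using $\alpha(\tau,\cdot)=0$ in the second line,
\begin{align*}
V(0,x)&\le|Ez|^2+\tfrac\epsilon2|z|^2+\tfrac\epsilon4|x|^2+|Ew|^2,\\
V(\tau,x)&\ge\tfrac2\epsilon\sqrt{|z|^4+|v|^4}+\tfrac1\epsilon|Ew|^2\ge|x|^2/\epsilon .
\end{align*}

For (V3), suppose first that $v\ne\alpha$ or $w\ne0$. Then $V$ has a nonzero derivative along some vector of $\mathcal W\subset\im B(\theta)$, so a suitable large input makes $DV<0$. Otherwise $x=z+\alpha(t,z)$ with $z\ne0$. At such a point $Q$, $|Ew|^2$ and all their first derivatives vanish. For $u=\kappa_0(t,z)$ we get
\begin{equation*}
DV=\frac{\partial U}{\partial t}+\frac{\partial U}{\partial z}\pi\big(A(\theta)(z+\alpha)+B(\theta)\kappa_0\big)<0
\end{equation*}
by \eqref{dec} for the reduced plant. $\hfill\blacksquare$

\textit{Step 3 (Adaptation):} Suppose that every $\Theta_j$ passes the test. Take $E=C$ and, for now, $\lambda=0$. We try the sets in order and discard one when its Lyapunov inequality is violated, following the switching principle of \cite{FB,AM}. The trial times and overshoots are made summable, so that discarded sets cannot push $y$ out of the funnel.

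Put $\eta=(\inf\gamma)^2/4$. At $t=0$ the controller chooses $T>0$ with
\begin{equation}\label{T}
\gamma(t)^2>|y(0)|^2+2\eta\qquad(0<t\le T).
\end{equation}
It sets $\tau_j=2^{-j}T$ and $\eta_j=2^{-j}\eta$, and starts with index $j=1$. When index $j$ is first entered, at state $x$, it sets $\rho_j=\max\{1,|x|\}$ and chooses $\epsilon_j\in(0,1]$ with
\begin{equation}\label{eps}
\begin{gathered}
\epsilon_j\rho_j^2\le\eta_j,\\
\epsilon_j(1+\|C\|^2)(\|C\|^2\rho_j^2+\eta)\le\min\{1,\eta\}.
\end{gathered}
\end{equation}
Lemmas~\ref{lem:sel} and \ref{lem:cert} give a $(\tau_j,\epsilon_j)$-certificate $V_j$ and a feedback $\kappa_j$ for $\Theta_j$.

The controller works in rounds. A round with index $j$ that begins at time $s$ applies
\begin{equation}\label{law}
u(t)=\kappa_j(t-s,x(t)).
\end{equation}
It is \emph{aborted} at the first $t<s+\tau_j$ with
\begin{equation}\label{abort}
V_j(t-s,x(t))=V_j(0,x(s))+\eta_j,
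\end{equation}
and then a round with index $j+1$ begins. If there is no such time, the round is \emph{completed} at $s+\tau_j$, and another round with index $j$ begins.

\section{Stability Analysis}
Let $\theta(\cdot)$ stay in $\Theta_{j^*}$. The feedback \eqref{law} is globally Lipschitz, so the solution exists and is unique throughout each round. By \eqref{dec}, no round with index $j^*$ is aborted. Hence the index changes finitely often and the solution is global.

Consider a round with index $j$ and $|x(s)|\le\rho_j$. By (V1), (V2), \eqref{eps} and \eqref{abort}, throughout this round
\begin{equation}\label{round}
|y(t)|^2\le V_j(t-s,x(t))\le|y(s)|^2+2\eta_j .
\end{equation}
The right-hand side is at most $\|C\|^2\rho_j^2+\eta$. If the round is completed, (V2) and \eqref{eps} give
\begin{equation}\label{done}
|x|^2+|y|^2\le\min\{1,\eta\}
\end{equation}
at its end. By induction, every round with index $j$ starts with $|x|\le\rho_j$, so \eqref{round} always holds. Only finitely many pairs $(V_j,\kappa_j)$ are used. Thus $x$ is bounded and $|u|\le k|x|$ for some constant $k$.

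The rounds up to and including the first completed one have distinct indices. They therefore end by time $\sum_j\tau_j\le T$, and \eqref{round} gives $|y|^2\le|y(0)|^2+2\eta$ during them. By \eqref{T}, the output is in the funnel. The rounds that follow a completion, up to and including the next completed one, also have distinct indices. By \eqref{round} and \eqref{done}, they satisfy $|y|^2\le3\eta<\gamma^2$.

Finally, let $\lambda>0$. The variables $e^{\lambda t}x$ and $e^{\lambda t}u$ obey \eqref{plant} with $A(\theta)+\lambda I$ in place of $A(\theta)$. This replacement does not change \eqref{rec}, so the design applies to these variables. We have established the following.

\begin{theorem}\label{th:suff}
Under Assumptions 1--2, suppose that every $\Theta_j$ passes the test. For every global funnel $\gamma$ and every $\lambda\ge0$, one adaptive state feedback achieves $\cO(\gamma,\lambda)$ without knowing $\theta(t)$ or the set that contains it. Along each trajectory the index changes finitely often, and $|u(t)|\le k|x(t)|$ for a constant $k$ that depends on the trajectory. $\hfill\blacksquare$
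\end{theorem}

\begin{remark}
No assumption on relative degree, on zeros or on the rank of $B(\theta)$ was used. The gains are finite, but they may be very large, and we make no claim about measurement noise.
\end{remark}

\section{Necessity Analysis}\label{sec:nec}
\subsection{A Parameter Signal That Reacts to Peaking}
Let $E$ be $C$ or $0$, and suppose that $\cS=\cS(\Theta,E)\ne\R^n$. We allow an extra term $f$ on the right-hand side of \eqref{plant}. It is zero except in Theorem~\ref{th:nl}.

The subspaces $\mathcal T_\theta=\cS+A(\theta)(\cS\cap\ker E)+\im B(\theta)$ have intersection $\cS$. By finite dimensionality, finitely many values $\theta^1,\dots,\theta^N\in\Theta$ already give this intersection. Let $P$ and $P_i$ be the orthogonal projectors onto $\cS^\perp$ and $\mathcal T_{\theta^i}^\perp$. Then $|P_ix|\le|Px|$ and $P_iB(\theta^i)=0$. Moreover, there are $c\in(0,1]$ and $L>0$ such that, for all $x$ and $i$,
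\begin{gather}
\max_l|P_lx|\ge c|Px|,\label{c}\\
|P_iA(\theta^i)x|\le L(|Px|+|Ex|).\label{L}
\end{gather}
Indeed, the two sides of \eqref{c} are seminorms with kernel $\cS$, and $P_iA(\theta^i)$ vanishes on $\ker P\cap\ker E$. Set
\begin{equation}
h=\frac{c}{8L},\qquad\lambda_0=\frac1h\ln\frac2c .
\end{equation}

Fix a causal controller and $x(0)\notin\cS$. We build $\theta(\cdot)$ in stages, starting at $t_0=0$. Suppose that it is defined on $[0,t_k)$ and that $r_k:=|Px(t_k)|>0$. By \eqref{c}, choose $i$ with $|P_ix(t_k)|\ge cr_k$. Continue the signal with the constant value $\theta^i$. Along the resulting solution, let $t_{k+1}$ be the earlier of $t_k+h$ and the first time after $t_k$ at which $|Px|=2r_k$. By causality, later changes of the signal do not alter the solution on $[0,t_{k+1}]$. Outside all stages we put $\theta=\theta^1$.

Call the stage \emph{long} if $t_{k+1}=t_k+h$, and \emph{short} otherwise. A short stage has $r_{k+1}=2r_k$. Put
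\begin{equation*}
I_k=\int_{t_k}^{t_{k+1}}\big(L|Ex|+|f|\big)\,dt .
\end{equation*}
During the stage, the input does not appear in the derivative of $P_ix$, and $|Px|\le2r_k$. So \eqref{L} gives
\begin{equation}\label{slow}
|P_ix(t)-P_ix(t_k)|\le\tfrac c4r_k+I_k\qquad(t_k\le t\le t_{k+1}).
\end{equation}
We draw three consequences.

\textit{Fact 1:} If $r_k\ge r_0e^{-\lambda_0t_k}$ and $I_k\le\frac c4r_0e^{-\lambda_0t_k}$, then $r_{k+1}\ge r_0e^{-\lambda_0t_{k+1}}$. This is clear for a short stage. For a long one, \eqref{slow} gives $r_{k+1}\ge|P_ix(t_{k+1})|\ge\frac c2r_k=e^{-\lambda_0h}r_k$.

\textit{Fact 2:} If there are infinitely many stages, then $t_k\to\infty$. Otherwise all but finitely many stages are short, and $r_k\to\infty$. The solution for the constructed signal would then be unbounded on a bounded interval.

\textit{Fact 3:} If $f=0$ and the plant is zero-free, every long stage satisfies
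\begin{equation}\label{long}
\tfrac34c\,r_k\le(K+L)\int_{t_k}^{t_k+h}|y|\,dt,
\end{equation}
where $K$ is the largest constant of Lemma~\ref{lem:flat} for $\theta^1,\dots,\theta^N$. Indeed, the $\chi$-average of $P_ix$ over the stage has norm at most $K\int|y|$. By \eqref{slow}, it differs from $P_ix(t_k)$ by at most $\frac c4r_k+L\int|y|$.

Now take $E=C$ and $f=0$. Let $\gamma$ be integrable, so that $G=\sup_{t\ge0}\int_t^{t+h}\gamma$ is finite.

Suppose that the controller achieves $\cO(\gamma,\lambda)$ with $\lambda>\lambda_0$. Then $I_k\le LGe^{-\lambda_0t_k}$. Choose $x(0)$ with $r_0\ge4LG/c$. Facts 1 and 2 give $|x(t_k)|\ge r_0e^{-\lambda_0t_k}$ with $t_k\to\infty$, which contradicts \eqref{obj}.

Suppose instead that the plant is zero-free and the controller achieves $\cO(\gamma,0)$. Choose $r_0>4(K+L)G/(3c)$. By \eqref{long} and induction, every stage is short. Hence $r_k=2^kr_0$, which again contradicts \eqref{obj}. This proves the converse of Theorem~\ref{th:suff}.

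\begin{theorem}\label{th:nec}
Suppose that $\Theta$ fails the test for plant \eqref{plant}. There is a finite $\lambda_0$ such that, for every integrable global funnel $\gamma$:
\begin{itemize}
\item[(i)] no causal controller on $\Theta$ achieves $\cO(\gamma,\lambda)$ with $\lambda>\lambda_0$;
\item[(ii)] if the plant is zero-free on $\Theta$, no causal controller on $\Theta$ achieves $\cO(\gamma,0)$. $\hfill\blacksquare$
\end{itemize}
\end{theorem}

\begin{remark}
For zero-free plants there is no intermediate case. Suppose that on each $\Theta_j$ some controller, which may measure $\theta(t)$, keeps some integrable global funnel with bounded states. Then a controller with no such information achieves any global funnel, with zero steady-state error at any exponential rate.
\end{remark}

\begin{remark}
In \cite{YeSong} the parameters are piecewise continuous. We needed measurable signals only because the times $t_k$ might accumulate. Suppose that, for each $x(0)$, a controller bounds the state on compact time intervals uniformly over piecewise constant signals, as Lyapunov designs do. Stopping the construction after finitely many stages then shows that the $t_k$ cannot accumulate. For such controllers, Theorem~\ref{th:nec} needs only piecewise constant signals.
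\end{remark}

\subsection{One Input and One Output}
\begin{theorem}\label{th:siso}
For plant \eqref{plant} with $m=p=1$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Theta$ passes the test.
\item[(ii)] A linear change of coordinates, independent of $\theta$, gives
\begin{equation}\label{hess}
\dot x_i=g_i(\theta)x_{i+1}+\sum_{j\le i}a_{ij}(\theta)x_j\quad(1\le i\le n)
\end{equation}
and $y=x_1$, where $x_{n+1}=u$ and no $g_i$ has a zero in $\Theta$.
\end{itemize}
If the plant is zero-free on $\Theta$, they are also equivalent to:
\begin{itemize}
\item[(iii)] Some causal controller on $\Theta$ achieves $\cO(\gamma,0)$ for some global funnel $\gamma$, integrable or not.
\end{itemize}
\end{theorem}
\textit{Proof:} Under (ii), induction gives $\cS_k=\spn\{e_{n-k+1},\dots,e_n\}$, so (i) holds. Theorem~\ref{th:suff} shows that (i) implies (iii). It remains to derive (ii) from (i), and from (iii) in the zero-free case. Let $\mathcal F_k$ denote the sequence \eqref{rec} for $E=0$, and $\cS_k$ the sequence for $E=C$.

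We first show that $\mathcal F_n=\R^n$. Under (i), this follows from $\cS_k\subset\mathcal F_k$. Under (iii), suppose that it fails, and run the stages with $E=0$. Then $I_k=0$. By Facts 1 and 2, there is a first $t_k\ge1$, and there $r_k\ge r_0e^{-\lambda_0(1+h)}$. Since $\gamma$ is bounded on $[1,\infty)$, for large $r_0$ inequality \eqref{long} forces this stage and all later ones to be short. The state is then unbounded, a contradiction.

Next, let $\mathcal K_k(\theta)=\spn\{A(\theta)^jB(\theta):0\le j<k\}$. Suppose that $\mathcal F_k=\mathcal K_k(\theta)$ for all $\theta\in\Theta$, with dimension $k<n$. This is true for $k=0$. Then $\mathcal F_{k+1}=\bigcap_\theta\mathcal K_{k+1}(\theta)$. This intersection strictly contains $\mathcal F_k$, while each of its members has dimension at most $k+1$. So all members coincide, and by induction
\begin{equation}\label{flag}
\mathcal K_k(\theta)=\mathcal F_k,\quad\dim\mathcal F_k=k\qquad(\theta\in\Theta,\ k\le n).
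\end{equation}
Choose coordinates with $\mathcal F_k=\spn\{e_{n-k+1},\dots,e_n\}$. The relations $\im B(\theta)=\mathcal F_1$ and $\mathcal F_k+A(\theta)\mathcal F_k=\mathcal F_{k+1}$ give \eqref{hess} with nonvanishing $g_i$.

It remains to show that $C$ is a multiple of $e_1^\top$, since we can then rescale $x_1$. Under (i), $\dim\cS_k\geq k$ for $k\le n$, so $\cS_k=\mathcal F_k$. Let $k$ be the first index with $\mathcal F_k\not\subset\ker C$. Then $\cS_k\cap\ker C=\mathcal F_{k-1}$, and \eqref{rec} gives $\cS_{k+1}=\cS_k$. Hence $k=n$, as required. Under (iii), fix $\theta$ and solve $(sI-A(\theta))x=B(\theta)u$ recursively with $x_1=1$. Each $x_i$ is a polynomial in $s$ of degree exactly $i-1$. Since the plant is zero-free, the polynomial $Cx$ has no complex root. It is therefore constant, so $C$ is a multiple of $e_1^\top$. $\hfill\blacksquare$

When the center of the parameter set is unknown, as in \cite{YeSong,ChenAstolfi}, the conclusion becomes exactly the strict-feedback form.

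\begin{corollary}\label{cor}
Consider the SISO plant
\begin{equation*}
\dot x=\Big(A_0+\sum_{l=1}^q\theta_l(t)A_l\Big)x+b(t)B_0u,\qquad y=Cx,
\end{equation*}
and fix any $\delta>0$. With $b\equiv1$, every closed ball of radius $\delta$ in $\R^q$ passes the test if and only if a constant linear change of coordinates and a rescaling of $u$ give \eqref{sf}, with linear regressors and possibly a known linear term in the last equation.

In that case, for each global funnel $\gamma$ and each $\lambda\geq0$, one controller achieves $\cO(\gamma,\lambda)$ for all bounded measurable $\theta$ and $b$ such that $b$ has a constant, unknown sign and $\inf|b|>0$.
\end{corollary}
\textit{Proof:} Suppose that every ball passes. By \eqref{flag}, each $\mathcal K_k(\theta)$ is locally constant, and hence constant on $\R^q$. So one change of coordinates gives \eqref{hess} and $y=x_1$ for all $\theta$. Each $g_i$ is affine and has no zero in $\R^q$, so it is constant. Therefore $A_1,\dots,A_q$ are lower triangular. The further change $\xi_i=CA_0^{i-1}x$ is lower triangular and invertible, so it preserves this property. It gives \eqref{sf}, with the known term $CA_0^nx$ in the last equation and the input scaled by $CA_0^{n-1}B_0\ne0$.

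Conversely, such a plant satisfies Theorem~\ref{th:siso}(ii) on every compact convex set of pairs $(\theta,b)$ that avoids $b=0$. For the last assertion, apply Theorem~\ref{th:suff} to the list of sets $\{|\theta|\le j,\ 1/j\le\pm b\le j\}$, $j\geq1$. $\hfill\blacksquare$

\begin{remark}
Suppose that the regressors in \eqref{sf} are linear but may depend on the whole state. Then the coordinates $\xi$ above are the original ones. If some $\phi_i$ depends on some $x_j$ with $j>i$, there is thus a failing ball of every positive radius, and Theorem~\ref{th:nec} applies to it.
\end{remark}

\subsection{Nonlinear Plants Near the Origin}
With $E=0$, the same arguments characterize arbitrarily fast stabilization. No output and no condition on zeros are involved.

\begin{theorem}\label{th:nl}
Consider $\dot x=A(\theta)x+B(\theta)u+f(x,u,\theta)$, with $A,B$ affine and measurable $\theta(t)\in\Theta$. Let $f$ be locally Lipschitz, with $f=o(|x|+|u|)$ at the origin, uniformly on $\Theta$. Then $\cS(\Theta,0)=\R^n$ if and only if, for every $\lambda>0$, there are a causal controller and $M,\rho>0$ such that all solutions with $|x(0)|\le\rho$ satisfy
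\begin{equation}\label{loc}
|x(t)|+|u(t)|\le Me^{-\lambda t}|x(0)|\qquad(t\ge0).
\end{equation}
\end{theorem}
\textit{Proof:} Let $\cS(\Theta,0)=\R^n$. Take $V$ and $\kappa$ from Lemmas~\ref{lem:sel} and \ref{lem:cert} with $E=0$, $\tau=1$ and $\epsilon=e^{-\lambda}$. Repeat $\kappa$ with period one. By compactness and homogeneity, the left-hand side of \eqref{dec} is at most $-a|x|^2$ for some $a>0$. The term $f$ contributes $o(|x|^2)$, so $V$ still decreases near the origin. Also, $V$ lies between two positive multiples of $|x|^2$. Hence, for small $x(k)$, we have $|x(t)|\le M'|x(k)|$ on $[k,k+1]$ with a fixed $M'$, and (V2) gives $|x(k+1)|\le e^{-\lambda}|x(k)|$. Since $\kappa$ is Lipschitz, \eqref{loc} follows.

Conversely, let $\cS=\cS(\Theta,0)\ne\R^n$, and suppose that \eqref{loc} holds for some $\lambda>\lambda_0$. Choose $t^*>0$ with $Me^{-\lambda t}<e^{-\lambda_0t}$ for $t\ge t^*$. Take $x(0)\in\cS^\perp$ with $r_0=|x(0)|\in(0,\rho]$ so small that $h|f|\le\frac c4r_0e^{-\lambda_0t^*}$ whenever $|x|+|u|\le Mr_0$. Fact 1 then applies to every stage that begins before $t^*$. By Fact 2, there is a first $t_k\ge t^*$. At this time $|x(t_k)|\ge r_0e^{-\lambda_0t_k}$, contradicting \eqref{loc}. $\hfill\blacksquare$

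For one input, the proof of Theorem~\ref{th:siso} shows that this condition means that the linearization can be put in the form \eqref{hess} with nonvanishing $g_i$.

\section{A Multi-Input Example}
With several inputs, the test admits plants that are not triangular. Let $\Theta\subset\R^2$ be any disc of positive radius, and consider
\begin{equation}\label{ex2}
\begin{aligned}
\dot x_1&=u_1-\theta_1u_3,&\dot x_3&=x_4+\theta_2u_1-\theta_1u_2,\\
\dot x_2&=u_2-\theta_2u_3,&\dot x_4&=u_3,
\end{aligned}
\end{equation}
with $y=(x_1,x_2,x_3)^\top$. The matrix $B(\theta)$ is injective, and its image is the hyperplane $\{v:v_3=\theta_2v_1-\theta_1v_2\}$. Hence $\cS_1=\spn\{e_4\}\subset\ker C$. The vector $Ae_4=e_3$ lies in none of these hyperplanes, so $\cS_2=\R^4$. By Theorem~\ref{th:suff}, every global funnel and every rate can be achieved, with no known bound on $\theta$.

Yet no nonzero subspace $\mathcal U$ of inputs has an image $B(\theta)\mathcal U$ that is independent of $\theta$. Such an image would equal $\spn\{e_4\}$. This would force $\mathcal U=\spn\{(\theta_1,\theta_2,1)^\top\}$ for all $\theta\in\Theta$, which is impossible. So no constant linear change of state and input coordinates produces a group of inputs that fully actuates a fixed group of states and enters nowhere else. A block strict-feedback form requires such a group. Our design can proceed because (V3) may use the parameter-dependent input direction, and Lemma~\ref{lem:sel} then removes that dependence.

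\section{Conclusion}
For linear plants with affine, arbitrarily fast parameters in a compact convex set, the recursion \eqref{rec} decides whether an integrable global funnel can be kept at every exponential rate. For zero-free plants, it decides whether such a funnel can be kept with bounded states at all. Among zero-free SISO plants of this kind with a fixed input direction, the objective of \cite{YeSong} is attainable on all parameter balls of a given positive radius exactly for the strict-feedback systems considered there, up to coordinates and a known matched term. With several inputs, the attainable class also contains non-triangular plants.

Two questions remain open here. One is the classification of plants with zeros when no convergence rate is prescribed. The other is a global necessary condition for nonlinear regressors.

\end{document}
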